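# How Coarse Can a Bethe Mesh Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weller and Jebara reduced $\epsilon$-approximation of the log Bethe partition function of a binary pairwise model to MAP inference on a mesh. For $n$ variables, $m$ edges and weights of magnitude at most $W$, their mesh has $O(nmW/\epsilon)$ points, summed over the variables. We determine how far this can be reduced. The optimal size is
$$n\cdot\min\Big\{\sqrt{\big(n+m\sinh^2(W/4)\big)/\epsilon},\ \ m/\epsilon\Big\}.$$
An explicit mesh attains this size up to a constant factor. At polynomial accuracy we prove two lower bounds. Meshes that do not depend on the singleton potentials can save only a constant factor when $m\le n^{2-\gamma}$. For $W\ge1$, no polynomial-time method that sees the whole model can save a factor $n^\gamma$, for any $\gamma>0$, unless NP = RP. The second bound covers every efficient form of bound propagation, adaptive spacing and partial optimization.

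## 1 INTRODUCTION

The Bethe approximation estimates the log partition function of a Markov random field by $\log Z_B=-\min\mathcal F$, where $\mathcal F$ is the Bethe free energy. Fixed points of belief propagation correspond to stationary points of $\mathcal F$ (Yedidia et al., 2001), but they need not be global minima. For a binary pairwise model, $\mathcal F$ may be written as a function on $[0,1]^n$ (Welling & Teh, 2001). This suggests a global method:

1. Restrict each coordinate to a finite set $\mathcal M_i\subset[0,1]$ with $N_i$ points.
2. Minimize $\mathcal F$ over $\prod_i\mathcal M_i$, which is a multi-label MAP problem on the original graph.

The mesh is *sufficient* if it contains a point whose value is at most $\min\mathcal F+\epsilon$. Its size is $N=\sum_iN_i$.

Weller and Jebara (2014) gave two sufficient meshes for general models, of sizes
$$O(nmW/\epsilon)\qquad\text{and}\qquad O\big(\epsilon^{-1/2}n^{7/4}\Delta^{3/4}e^{(W(1+\Delta/2)+T)/2}\big).$$
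Here $\Delta$ is the maximum degree and $T$ bounds the singleton potentials, which we call *fields*. They proposed several ways to shrink a mesh by preprocessing, and listed further improvement as future work. To our knowledge these remain the best published bounds for general models, and no lower bound has appeared.

### 1.1 Contribution and Summary

A global minimizer is by itself a sufficient mesh. A lower bound must therefore limit either what the construction knows or how long it runs. We treat both cases.

An *$(n,m,W)$-model* has $n$ variables, at most $m$ edges, weights $|W_{ij}|\le W$, and arbitrary fields. Throughout, $0<\epsilon\le n\le m\le n^2$, and
$$K^*=\min\Big\{\sqrt{\big(n+m\sinh^2(W/4)\big)/\epsilon},\ \ m/\epsilon\Big\}\ \ge1 .$$

**Theorem 1 (Unconditional lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $\gamma>0$, let $n$ be sufficiently large, and let $m\le n^{2-\gamma}$, $\epsilon\ge n^{-1/\gamma}$ and $W>0$. There are a graph and weights for an $(n,m,W)$-model such that any mesh that is sufficient for all fields has $N_i\ge cK^*$ for at least $cn$ variables.*

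**Theorem 2 (Lower bound for all efficient methods).** *Fix $\gamma>0$. Let $m$, $W\ge1$ and $\epsilon\ge n^{-1/\gamma}$ be rational-valued functions of $n$, computable in time polynomial in $n$. Suppose a randomized polynomial-time algorithm, given any rational $(n,m,W)$-model with $n$ large, returns with probability at least $2/3$ a sufficient mesh of size $N\le n^{1-\gamma}K^*$. Then NP = RP.*

**Theorem 3 (Matching mesh).** *For any even $K\ge15K^*$, the mesh $\mathcal M_i=\{\sin^2\frac{\pi t}{2K}:t=0,\dots,K\}$ is sufficient for every $(n,m,W)$-model.*

The optimal size thus has three regimes.

| Coupling | Optimal order of $N$ |
|---|---|
| $W\le1$ | $n\sqrt{(n+mW^2)/\epsilon}$ |
| $1\le W\le2\log(m/\epsilon)$ | $n\,e^{W/4}\sqrt{m/\epsilon}$ |
| larger $W$ | $nm/\epsilon$ |

For fixed $W$, the number of points per variable in the first mesh of Weller and Jebara can be reduced to its square root, and no further. At $W\approx2\log(m/\epsilon)$, their bound is within a logarithmic factor of $nK^*$. In particular, no polynomial-time method guarantees $N\le W^{O(1)}(nm/\epsilon)^{1-\gamma}$ unless NP = RP.

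After preliminaries in §2, we prove the three theorems in §3, §4 and §5. Two analytic lemmas are proved in the Appendix.

#### 1.1.1 Structure of the overall construction

A strong edge makes $\mathcal F$ very sensitive to the difference of two coordinates, but much less sensitive to a common shift. A mesh could exploit this by placing its points in a few tight clusters, and it may use different points for every variable. Curvature at the optimum therefore does not by itself give the lower bound. We proceed as follows.

1. Use weak frustrated edges to make a chosen target the global minimum, even in a dense graph.
2. Use strong attractive edges to control differences of coordinates on a doubly exponential sequence of scales.
3. Show that a mesh that can match every such target must be fine at all of these scales.
4. For Theorem 2, let the solution of a SAT instance select the target from inside the model.

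### 1.2 Related work

Discretization of pseudo-marginals was considered by Korč et al. (2012), and sufficient meshes were first obtained by Weller and Jebara (2013). Koehler (2019) dispensed with a mesh for attractive models whose fields have consistent signs. Jain et al. (2018) proved hardness of approximating the mean-field optimum. Hardness of an optimum does not by itself bound mesh size, since MAP inference is already NP-hard with two labels.

We borrow several tools. Identity (5) is a form of the reparameterization view of Wainwright et al. (2003). Lemma 4 exploits the reaction term of Thouless et al. (1977). Lemma 8 is the usual moment argument under limited independence (Bellare & Rompel, 1994). The gate penalty in §4 is due to Rosenberg (1975). Solving SAT by repeatedly excluding one candidate is an idea from work on membership comparable sets (Ogihara, 1995; Sivakumar, 1999). Rounding with a shared threshold, as in §5, is standard (Bertsimas et al., 1999).

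## 2 NOTATION & PRELIMINARIES

A model is a distribution $p(x)\propto\exp(\sum_i\theta_ix_i+\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j)$ on $\{0,1\}^n$. Its graph is simple and need not be connected. Write $S$ for binary entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. For Bernoulli parameters,
$$2(z-y)^2\le\mathrm{KL}(z\|y)\le\frac{(z-y)^2}{y(1-y)}.$$
The notation $\asymp$ means equality up to absolute constant factors. Powers of two may have negative exponents.

### 2.1 Edge terms

The Bethe free energy is
$$\mathcal F(q)=-\sum_i\big(\theta_iq_i+S(q_i)\big)+\sum_{(i,j)\in\mathcal E}g_{W_{ij}}(q_i,q_j),\qquad g_w(a,b)=\min_\mu\{I(\mu)-w\mu_{11}\}.$$
Here $\mu$ ranges over distributions on $\{0,1\}^2$ with means $a$ and $b$. Let $\xi_w(a,b)$ be the entry $\mu_{11}$ of the minimizer.

For $a,b\in(0,1)$ the minimizer is positive and satisfies $\mu_{00}\mu_{11}=e^w\mu_{01}\mu_{10}$. Differentiating this relation gives $\partial_w\xi_w=(\sum_{x,x'}1/\mu_{xx'})^{-1}$. With the envelope theorem, we obtain
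$$g_w=-\int_0^w\xi_t\,dt,\qquad \xi_0=ab,\qquad 0\le\partial_t\xi_t\le\min(a,1-a).\tag{1}$$
These relations also hold on the boundary of the square, where $\xi_t=ab$. In the interior,
$$\partial_ag_w=\log\frac{\mu_{10}}{\mu_{00}}-\log\frac a{1-a},\qquad|\partial_ag_w|\le|w|.\tag{2}$$
The inequality holds because $a/(1-a)$ lies between $\mu_{10}/\mu_{00}$ and $\mu_{11}/\mu_{01}$.

### 2.2 Planting a stationary point

Fix the weights and a *target* $y\in(0,1)^n$. The *planted fields*
$$\theta_i=\log\frac{y_i}{1-y_i}+\sum_{j:(i,j)\in\mathcal E}\partial_ag_{W_{ij}}(y_i,y_j)\tag{3}$$
make $y$ stationary. For $z\in[0,1]^n$, put $\delta=z-y$. The *remainder* of a function $f$ is $f(z)-f(y)-\nabla f(y)\cdot\delta$. Let $R_{ij}$ be the remainder of the term for edge $(i,j)$. Under the planted fields,
$$\mathcal F(z)-\mathcal F(y)=\sum_i\mathrm{KL}(z_i\|y_i)+\sum_{(i,j)\in\mathcal E}R_{ij}.\tag{4}$$

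If $\mu^z$ and $\mu^y$ are the optimal tables of an edge at $z$ and $y$, then
$$R_{ij}=\mathrm{KL}(\mu^z\|\mu^y)-\mathrm{KL}(z_i\|y_i)-\mathrm{KL}(z_j\|y_j).\tag{5}$$
Indeed, $\log\mu^y_{xx'}$ is $W_{ij}xx'$ plus an affine function of $(x,x')$. So the right side differs from $g_{W_{ij}}(z_i,z_j)$ by an affine function of $z$, and it vanishes to first order at $y$.

## 3 THE LOWER BOUND CONSTRUCTION

### 3.1 Frames and links

Let $D\ge2$ be a power of two, and let $H$ be the Sylvester Hadamard matrix of order $D/2$. The sign matrix
$$\Sigma=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}$$
has zero row and column sums and operator norm $\sqrt{2D}$. A *frame* of strength $w$ is the complete bipartite graph $K_{D,D}$ with weights $w\Sigma_{ij}$.

**Lemma 4 (Frames).** *There are absolute rational constants $w_0\in(0,1]$ and $C_0\ge2$ with the following property. Suppose $0<w\le w_0$ and $w^2D\ge C_0$. Let the left variables of a frame share a target in $[\frac12,\frac34]$, and let the right variables have target $\frac12$. Then for every $z\in[0,1]^{2D}$,*
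$$\sum_{(i,j)}R_{ij}\ge\frac{w^2D}{200}\sum_i\delta_i^2,$$
*where the sums run over the edges and the variables of the frame.*

**Lemma 5 (Links).** *There is an absolute integer $C_1\ge1$ with the following property. Let edge $(i,j)$ have weight $W\ge1$ and targets in $[\frac12,\frac34]$. Suppose $|y_i-y_j|+e^{-W/2}\le10s$, where $s\le1$. Then for every $z$, the quantity $E_{ij}=R_{ij}+7\delta_i^2$ is nonnegative, and*
$$|\delta_i-\delta_j|\le C_1\big(E_{ij}+\sqrt{sE_{ij}}\big).$$

Both inequalities hold on the whole cube. Proofs are in the Appendix.

### 3.2 The hierarchical model

Let $W\ge1$. The construction takes integers $\nu$, $d$, $B\ge2$ and $r\ge2$, all powers of two.

**Scales.** Let $\tau$ be the least power of two with $\tau\ge(256C_1)^2\epsilon/(\nu d)$. Put $h=\tau r$, and require
$$\tau r^2\ge e^{-W/2},\qquad h<\tfrac18.\tag{6}$$
Define $s_l=\min\{\frac18,\,8^l\tau r^{2^l}\}$, and let $k$ be the first index with $s_k=\frac18$. Then $h=s_0<s_1<\dots<s_k$ are powers of two, and
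$$k\le1+\log_2\frac{\log(1/\tau)}{\log r}.\tag{7}$$

**Graph.** Fix a power of two $C_2$ with $w_0^2C_2\ge\max(1400,C_0)$. Put
$$D=C_2d,\qquad G=2^{k-1}D,\qquad\nu_0=B^kG,$$
and require $\nu_0\le\nu$. Take $\nu/\nu_0$ complete $B$-ary trees of height $k$. The trees serve only to index variables.

Each leaf carries $G$ variables called *sites*, so there are $\nu$ sites in all. The first $G/2^{l-1}$ sites of each leaf are *$l$-active*. Each internal node carries $d$ variables called *hubs*. For each level $l=1,\dots,k$:

- Join each hub at height $l$ to every $l$-active site below it, by an edge of weight $W$. These edges are the *level-$l$ links*.
- Divide the $l$-active sites of each leaf into sets of size $D$. Make each set the left side of a frame of strength $w_0$, whose right side consists of $D$ new variables.

There are at most $4\nu$ variables and $4\nu D$ edges. Every degree is at most $\nu_0$.

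**Targets.** Each root has position $\frac12$. A child $c$ of a node $v$ at height $l$ has position $y_c=y_v+u_c$, where the *offset* $u_c$ belongs to
$$U_l=\{0,h,2h,\dots,s_l-h\}.$$
The target of a site or hub is the position of its node. Right sides of frames have target $\frac12$. We use the planted fields (3). The offsets affect only the fields.

The scales at least double at each level. Hence all targets lie in $[\frac12,\frac34]$, and the targets of a level-$l$ link differ by at most $2s_l$. By (6), $e^{-W/2}\le8s_1$. So Lemma 5 applies to each level-$l$ link with $s=s_l$, taking $i$ to be the site.

**Lemma 6.** *Suppose $\mathcal F(z)\le\mathcal F(y)+2\epsilon$. Let $\Delta_l$ be the average of $|\delta_i-\delta_j|$ over the level-$l$ links. Then $\Delta_l\le2^{-l}s_{l-1}/16$.*

*Proof.* An $l$-active site $i$ has $d$ level-$l$ links. By Lemma 4, its level-$l$ frame supplies a term of at least $7d\delta_i^2$. Thus (4) gives
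$$\sum_{\text{links}}E_{ij}\le\mathcal F(z)-\mathcal F(y)\le2\epsilon.$$
All terms on the left are nonnegative. There are $\nu d/2^{l-1}$ links at level $l$, so their average $\bar E$ is at most $2^l\tau/(256C_1)^2$.

By the definition of the scales, $\tau\le8^{1-l}s_{l-1}$ and $\tau s_l\le8^{2-l}s_{l-1}^2$. Hence both $\bar E$ and $\sqrt{s_l\bar E}$ are at most $2^{-l}s_{l-1}/(32C_1)$. Now average Lemma 5, using concavity of the square root. ∎

### 3.3 Choosing offsets against a mesh

Fix any mesh. Call a site *coarse* if $N_i\le1/(128h)$. We define test functions from $\mathbb R$ to $[0,1]$, each linear between consecutive points of $h\mathbb Z$.

- For a coarse site $i$, set $\psi_i=1$ at both endpoints of every cell $[th,(t+1)h)$ that meets $\mathcal M_i$. Set $\psi_i=0$ at the other points of $h\mathbb Z$. Thus $\psi_i=1$ on $\mathcal M_i$.
- For any other site, set $\psi_i\equiv0$.
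- For a leaf $v$, let $\psi_v$ be the average of $\psi_i$ over its sites.
- For a node $v$ at height $l\ge1$, let
$$\psi_v(x)=\frac1B\sum_{c\text{ child of }v}\ \frac h{s_l}\sum_{u\in U_l}\psi_c(x+u).$$

These functions do not depend on the offsets. Those of sites and leaves are $1/s_0$-Lipschitz. At height $l$, the difference $\psi_v(x+h)-\psi_v(x)$ telescopes and has magnitude at most $h/s_l$. So $\psi_v$ is $1/s_l$-Lipschitz.

The sum of each $\psi_i$ over $h\mathbb Z$ is at most $1/(64h)$, and averaging preserves this bound. At a root, therefore,
$$\psi_v\le\frac h{s_k}\cdot\frac1{64h}=\frac18.\tag{8}$$

Call the offsets *fair* for the mesh if, for every internal node $v$ and every $x\in h\mathbb Z\cap[0,1]$,
$$\frac1B\sum_{c\text{ child of }v}\psi_c(x+u_c)\le\psi_v(x)+\frac1{8k}.\tag{9}$$
By piecewise linearity, (9) then holds for all $x\in[0,1]$.

**Lemma 7.** *Suppose the offsets are fair, and some mesh point $z$ has $\mathcal F(z)\le\mathcal F(y)+2\epsilon$. Then at least half the sites have $N_i>1/(128h)$. In particular, $N\ge\nu/(256h)$.*

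*Proof.* Let $\Psi_0$ be the average of $\psi_i(z_i)$ over all sites. This equals the fraction of sites that are coarse. For $l\ge1$, let $\Psi_l$ be the average of $\psi_v(z_j)$ over nodes $v$ at height $l$ and hubs $j$ of $v$.

Choose uniformly a node $v$ at height $l$, a hub $j$ of $v$, a child $c$ of $v$, and an $l$-active site $i$ at or below $c$. Then $(i,j)$ is a uniform level-$l$ link.

If $l=1$, then $z_i=z_j+u_c+\delta_i-\delta_j$. Hence
$$\psi_i(z_i)\le\psi_i(z_j+u_c)+|\delta_i-\delta_j|/s_0.$$

If $l\ge2$, choose also a uniform hub $j'$ of $c$. In the same way,
$$\psi_c(z_{j'})\le\psi_c(z_j+u_c)+|\delta_{j'}-\delta_j|/s_{l-1}.$$
The pair $(i,j')$ is uniform on a set containing half the level-$(l-1)$ links. The triangle inequality through $i$ gives $\mathbb E|\delta_{j'}-\delta_j|\le\Delta_l+2\Delta_{l-1}$.

Take expectations and apply (9) at $x=z_j$. With $\Delta_0=0$, both cases give
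$$\Psi_{l-1}\le\Psi_l+\frac1{8k}+\frac{\Delta_l+2\Delta_{l-1}}{s_{l-1}}.$$
Sum over $l$. Using $s_l\ge2s_{l-1}$, (8) and Lemma 6, we obtain
$$\Psi_0\le\frac18+\frac18+2\sum_{l=1}^k\frac{\Delta_l}{s_{l-1}}\le\frac38.\qquad∎$$

For §4 we need fair offsets with a short description. Let $2^f=\max(B,1/h)$, and let $p\ge1$ be an integer. A *seed* is a polynomial of degree less than $2p$ over $\mathbb F_{2^f}$, written as a string of $J=2pf$ bits.

Fix $B$ distinct field elements. For the $t$-th child of any node at height $l$, evaluate the seed at the $t$-th element. The first $\log_2(s_l/h)$ bits of the value specify that child's offset in $U_l$.

**Lemma 8.** *Suppose*
$$(64k^2p/B)^p<h/(2\nu).\tag{10}$$
*Then for every mesh, some seed gives fair offsets.*

*Proof.* Take a uniform seed, and fix $v$ and $x$. Let $Y$ be the left side of (9) minus $\psi_v(x)$. It is a centered average of $B$ variables in $[0,1]$ that are $2p$-wise independent. Its $2p$-th moment is therefore the same as under full independence.

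Under full independence, Hoeffding's inequality gives $\Pr(|Y|>t)\le2e^{-2Bt^2}$. Integrating,
$$\mathbb EY^{2p}\le2\,p!/(2B)^p\le(p/B)^p.$$
By Markov's inequality, (9) fails with probability at most $(64k^2p/B)^p$. There are at most $2\nu/h$ pairs $(v,x)$, so a union bound completes the proof. ∎

### 3.4 Proof of Theorem 1

**The case $W\ge1$.** Let $\nu$ and $d$ be the largest powers of two not exceeding $n/(4C_2)$ and $m/n$ respectively. Then $4\nu\le n$, $4\nu D\le m$ and $\tau\asymp\epsilon/m$. Let $r\ge2$ be the least power of two with $\tau r^2\ge e^{-W/2}$. Since $n+m\sinh^2(W/4)\asymp me^{W/2}$,
$$h\asymp\max\big\{\tau,\sqrt{\tau e^{-W/2}}\big\}\asymp1/K^*.$$

If $h\ge\frac18$, the theorem follows from $N_i\ge1$. Otherwise (7) gives $k=O(\log\log n)$. Take $p=\lceil\log^2n\rceil$, and let $B$ be the least power of two with $B\ge128k^2p$. For large $n$, (10) holds and $\nu_0=n^{o(1)}d\le\nu$.

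Build the hierarchical model and pad it with isolated variables. Given a mesh that is sufficient for all fields, choose fair offsets by Lemma 8 and apply Lemma 7.

**The case $W<1$.** Put $w=w_0W$, and let $D$ be the largest power of two not exceeding $m/n$. Then $(K^*)^2=O(n(1+w^2D)/\epsilon)$.

If $w^2D\ge C_0$, take $\lfloor n/(2D)\rfloor$ disjoint frames of strength $w$, and call their left variables sites. Otherwise use no edges, and call every variable a site. In either case there are at least $n/4$ sites.

Give all sites the same target $a\in[\frac12,\frac34]$, and give the other variables target $\frac12$. By (4) and Lemma 4,
$$\mathcal F(z)-\mathcal F(y)\ge c'(1+w^2D)\sum_{\text{sites}}(z_i-a)^2$$
for an absolute constant $c'>0$. For uniform $a$, the distance from $a$ to $\mathcal M_i$ is at least $1/(16N_i)$ with probability at least $\frac12$. Sufficiency for every $a$ therefore implies
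$$\sum_{\text{sites}}N_i^{-2}=O\Big(\frac\epsilon{1+w^2D}\Big)=O\Big(\frac n{(K^*)^2}\Big).$$
By Markov's inequality, half the sites have $N_i=\Omega(K^*)$. ∎

## 4 ARBITRARY POLYNOMIAL-TIME METHODS

An algorithm that reads the fields of §3 could recover the target. We now generate those fields inside the model, from the solution of a SAT instance. By Valiant and Vazirani (1986), NP = RP follows if satisfying assignments of uniquely satisfiable formulas can be found in randomized polynomial time.

### 4.1 Parameters

Decreasing $\gamma$ if necessary, assume it is rational and at most $1$. Put $\zeta=\gamma/6$. In our construction we replace $W$ by $\min\{W,1+\lceil2\log_2(m/\epsilon)\rceil\}$. This changes $K^*$ by at most a constant factor and ensures $W=O(\log n)$.

Let $\beta>0$ be a small rational constant. Constants in exponents $O(\beta)$ depend only on $\gamma$. All inequalities below hold when $\beta$ is small enough in terms of $\gamma$, and $n$ is then large enough.

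Let $\nu$ and $d$ be the largest powers of two not exceeding $n^{1-\zeta}$ and $\max(1,mn^{-1-2\zeta})$ respectively. Then
$$\nu d\le mn^{-\zeta},\qquad d\le\sqrt m\,n^{-2\zeta},\qquad\tau=O(n^{3\zeta}\epsilon/m).\tag{11}$$

Choose a power of two $r\asymp\max\{n^\zeta,\sqrt{e^{-W/2}/\tau}\}$ with $\tau r^2\ge e^{-W/2}$. Then $h=O(n^{4\zeta}/K^*)$. Every sufficient mesh has $N\ge n$, so the hypothesis of Theorem 2 forces $K^*=\Omega(n^{6\zeta})$. Thus (6) holds. By (7), $k$ is bounded in terms of $\gamma$.

Take $B\asymp n^\beta$, and a constant $p$ large enough for (10). Then $\nu_0=dn^{O(\beta)}\le\nu$, and seeds have $J=O(\log n)$ bits. Call the resulting hierarchical model the *probe*. Its threshold in Lemma 7 is
$$\nu/(256h)=\Omega(n^{1-5\zeta}K^*).\tag{12}$$

### 4.2 Generating the fields inside the model

**Lemma 9.** *Let $\varphi$ be a formula of size at most $n^\beta$, and let $\Phi$ be an $\mathbb F_2$-affine map from assignments to seeds. In polynomial time one can build an $(n,m,W)$-model containing the probe, with the following property.*

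*If $\varphi$ has a unique satisfying assignment $\alpha$, then every sufficient mesh contains a point whose probe coordinates $z$ satisfy*
$$\mathcal F_{\rm probe}(z)\le\mathcal F_{\rm probe}(y)+2\epsilon.$$
*Here the target $y$ and the planted fields of $\mathcal F_{\rm probe}$ are those of the seed $\Phi(\alpha)$.*

*Proof.*

**A small circuit.** By (2), the planted fields have magnitude at most $\Theta=\lceil2+\nu_0W\rceil=dn^{O(\beta)}$.

All trees use the same offsets, and each row and column of $\Sigma$ has equally many entries of each sign. So a variable's field is determined by the seed, its kind, its node's place within a tree, and the levels at which it is active. A right variable of a frame is assigned here to that frame's leaf. This divides the probe into $n^{O(\beta)}$ classes of variables with equal fields.

For each class, (3) has $n^{O(\beta)}$ distinct terms, with known multiplicities. Each edge term is found by solving a quadratic equation and applying (2). All table entries are at least $e^{-W}/16=n^{-O(1)}$, so computing a term to $O(\log n)$ bits takes polylogarithmic time.

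We can therefore build an AND/NOT circuit of size $n^{O(\beta)}$ that reads an assignment and evaluates $\varphi$ and $\Phi$. For each class it also outputs bits $o_0,\dots,o_P$, with $P=O(\log n)$, such that
$$\tilde\theta=\Theta\Big(-1+\sum_{b=0}^P2^{-b}o_b\Big)$$
is within $\epsilon/(2n)$ of the planted field. Each output bit has its own wire.

**A quadratic penalty.** Give each wire a Boolean variable. Let $Q$ be the sum of the following penalties:

- $x_1x_2-2x_3(x_1+x_2)+3x_3$ for each gate $x_3=x_1\wedge x_2$;
- $1-x_1-x_2+2x_1x_2$ for each gate $x_2=\neg x_1$;
- $1-x$ for the wire $x$ that carries the value of $\varphi$.

Write $Q=c_0+\sum_uc_ux_u+\sum_{u<v}c_{uv}x_ux_v$. On Boolean points, $Q$ is a nonnegative integer, and it vanishes exactly at accepting computations. Let $L=n^{O(\beta)}$ be an integer bounding both the number of wires and the sum of the absolute values of the coefficients.

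**The model.** Set
$$M=\Big\lfloor\frac{\sqrt m}{2L}\Big\rfloor,\qquad w=\frac1{4L^3},\qquad\Gamma=\frac{wM}{4L}=w^2L^2M.$$
Replace wire $u$ by a *cloud* of $M$ variables, each with field $-wMc_u$. Whenever $c_{uv}\ne0$, join clouds $u$ and $v$ completely, with weights $-wc_{uv}$.

Give each probe variable the field $-\Theta$. For each $b$, join it to $\Theta$ distinct variables in the cloud of its class's bit $o_b$, by *control edges* of weight $2^{-b}$. Assign the endpoints cyclically within each cloud.

Both $M$ and $\Gamma$ are at least $\sqrt m\,n^{-O(\beta)}$. By (11),
$$\Theta\le M,\qquad1+4\nu\Theta/M\le\Gamma,\qquad ne^{-2\Gamma}\le\epsilon/2.$$
So the control edges can be placed, and each cloud variable meets at most $\Gamma$ of them.

The clouds contain at most $n/2$ variables and span at most $m/8$ edges. The probe has $o(n)$ variables. The probe edges and control edges number at most $4\nu(D+(P+1)\Theta)=o(m)$. All new weights have magnitude at most $1$. Pad to $n$ variables with isolated ones, which contribute separate terms to $\mathcal F$ and may be ignored.

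**Analysis.** Suppose $Q$ has a unique Boolean zero $x^*$. Copy its values to the variables of each cloud. For cloud coordinates $q$, let $\bar q_u$ be the average over cloud $u$, and put $\eta=\sum_j|q_j-x_j^*|$.

Let $X$ have independent Bernoulli coordinates with means $\bar q_u$. By multilinearity,
$$Q(\bar q)=\mathbb EQ(X)\ge\Pr(X\ne x^*)\ge\max_u|\bar q_u-x_u^*|\ge\frac\eta{LM}.$$
We compare $\mathcal F(z,q)$ with $\mathcal F(z,x^*)$ in three steps.

- If each cloud edge term $g_\omega(a,b)$ is replaced by $-\omega ab$, the cloud fields and cloud edges contribute $wM^2(Q(\bar q)-c_0)$. This exceeds their contribution at $x^*$ by at least $4\Gamma\eta$.
- By (1), $g_\omega(a,b)\ge-\omega ab-\omega^2\min(a,1-a)$. Charging each edge to one endpoint, the replacement overestimates by at most $w^2L^2M\eta=\Gamma\eta$. It is exact at $x^*$.
- For a control edge, $|\xi_t(z_i,q_j)-z_ix_j^*|\le|q_j-x_j^*|$, because $\xi_t$ is the mean of a product of two bits with means $z_i$ and $q_j$. By (1), the control terms change by at most $\Gamma\eta$ in total.

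Now include the cloud entropies. Since $2\Gamma t-S(t)\ge-\log(1+e^{-2\Gamma})$ on $[0,1]$,
$$\mathcal F(z,q)\ge\mathcal F(z,x^*)+2\Gamma\eta-\sum_jS(q_j)\ge\mathcal F(z,x^*)-\epsilon/2.$$

A sufficient mesh has a point with $\mathcal F(z,q)\le\mathcal F(y,x^*)+\epsilon$. At that point, $\mathcal F(z,x^*)-\mathcal F(y,x^*)\le3\epsilon/2$. Up to a constant, $\mathcal F(\cdot,x^*)$ is the free energy of the probe with fields $\tilde\theta$. Restoring the exact planted fields changes this difference by at most $\epsilon/2$. ∎

### 4.3 Proof of Theorem 2

First amplify the assumed algorithm. Run it $\lceil\log^2n\rceil$ times, discard oversized outputs, and take the coordinatewise union. The result is sufficient except with probability $n^{-\omega(1)}$. Its size is $O(n^{1-6\zeta}K^*\log^2n)$, which is below the threshold (12).

Given a formula $\varphi$, choose $n$ polynomially large so that $|\varphi|\le n^\beta$. Maintain a list $\mathcal L$ of assignment prefixes of equal length, starting with the empty prefix. At each stage, extend every prefix in both ways. Then, while $|\mathcal L|>2^{2J+1}$, prune as follows.

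1. Find an affine map $\Phi$ of the prefix bits that maps $\mathcal L$ onto the set of all seeds.
2. Build the model of Lemma 9 and run the amplified algorithm on it.
3. Find a seed $\sigma$ that is fair for the returned mesh.
4. Delete from $\mathcal L$ every prefix that $\Phi$ maps to $\sigma$.

For step 1, a random affine map has pairwise independent uniform values. By Chebyshev's inequality and a union bound, it misses some seed with probability at most $2^{2J}/|\mathcal L|<\frac12$. We try $n$ maps and give up if all fail.

For step 3, a fair seed exists by Lemma 8. There are polynomially many seeds, and (9) can be checked in polynomial time by rational arithmetic.

Step 4 deletes at least one prefix, so the whole procedure takes polynomial time.

Suppose $\varphi$ has a unique solution $\alpha$, and every returned mesh is sufficient. If the prefix of $\alpha$ were deleted, then $\Phi(\alpha)$ would be fair for that mesh. Lemmas 9 and 7 would give $N\ge\nu/(256h)$, a contradiction. Hence with high probability $\alpha$ is in the final list, where we find it by evaluating $\varphi$. Therefore NP = RP. ∎

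## 5 REVISITING THE UPPER BOUNDS

We prove Theorem 3. Put $\varrho=\pi/(2K)<1$. Consecutive mesh points $a<b$ satisfy $b-a\le\varrho$ and $\sqrt{b(1-a)}-\sqrt{a(1-b)}=\sin\varrho$. For $x\in[a,b]$, the arithmetic–geometric mean inequality gives
$$\begin{aligned}(x-a)(b-x)&=x(1-x)\big[b(1-a)+a(1-b)\big]-x^2(1-a)(1-b)-(1-x)^2ab\\&\le\varrho^2x(1-x).\end{aligned}$$
Round $x$ to a random $\hat x\in\{a,b\}$ with mean $x$. Its variance is $(x-a)(b-x)$, so
$$0\le S(x)-\mathbb ES(\hat x)=\mathbb E\,\mathrm{KL}(\hat x\|x)\le\varrho^2.\tag{13}$$
We round a global minimizer $q$ in two ways.

### 5.1 Independent rounding

Let $\rho_{ij}$ be the correlation coefficient of the optimal table on an edge:
$$\rho_{ij}=\frac{\mu_{00}\mu_{11}-\mu_{01}\mu_{10}}{\sqrt{q_i(1-q_i)q_j(1-q_j)}}.$$
By Cauchy–Schwarz, both $q_i(1-q_i)$ and $q_j(1-q_j)$ are at least $(\sqrt{\mu_{00}\mu_{11}}+\sqrt{\mu_{01}\mu_{10}})^2$. Hence $|\rho_{ij}|\le\tanh(W/4)$.

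In this notation, the Hessian formula of Weller and Jebara (2013; restated in 2014, §2.5) gives, at every interior point,
$$\frac{\partial^2\mathcal F}{\partial q_i^2}=\frac1{q_i(1-q_i)}\Big(1+\sum_{j:(i,j)\in\mathcal E}\frac{\rho_{ij}^2}{1-\rho_{ij}^2}\Big)\le\frac{\Lambda_i}{q_i(1-q_i)},$$
where $\Lambda_i=1+\deg(i)\sinh^2(W/4)$. Thus $\mathcal F+\Lambda_iS(q_i)$ is concave in $q_i$. By continuity this holds on the closed cube.

Round the coordinates independently, one at a time. Jensen's inequality and (13) give
$$\mathbb E\mathcal F(\hat q)-\mathcal F(q)\le\varrho^2\big(n+2m\sinh^2(W/4)\big).\tag{14}$$

### 5.2 Rounding with a shared threshold

Draw one uniform $U\in(0,1)$. Since $K$ is even, $\frac12$ is a mesh point. For $x$ in a cell $[a,b]\subseteq[0,\frac12]$, round up exactly when $U<(x-a)/(b-a)$. Extend the map by $\widehat{1-x}=1-\hat x$. It is nondecreasing, unbiased, and commutes with complementation.

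A table with means $(q_i,q_j)$ is a convex combination of the two tables that maximize and minimize $\mu_{11}$. Each entry of those two tables has the form $\min(x,x')$ or $x-\min(x,x')$, with $x,x'\in\{q_i,1-q_i,q_j,1-q_j\}$.

Write the optimal table $\mu$ in this way, and let $\hat\mu$ be the same combination at $(\hat q_i,\hat q_j)$. A nondecreasing map commutes with minima, so $\mathbb E\hat\mu=\mu$. Each entry moves by at most $2\varrho$.

If an entry $X$ of $\hat\mu$ has mean $x>0$, then
$$\mathbb E[X\log X]-x\log x=\mathbb E\big[X\log(X/x)\big]\le x\log(1+2\varrho/x)\le2\varrho.$$
Entries with mean zero contribute nothing. We have $I(\hat\mu)=\sum\hat\mu\log\hat\mu+S(\hat q_i)+S(\hat q_j)$, and $S$ is concave. Using $\hat\mu$ as a feasible table therefore shows that each edge term rises by at most $8\varrho$ in expectation, whatever its weight. With (13),
$$\mathbb E\mathcal F(\hat q)-\mathcal F(q)\le8m\varrho+n\varrho^2\le9m\varrho.\tag{15}$$

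When $K\ge15K^*$, at least one of the bounds (14) and (15) is at most $\epsilon$. Some outcome of that rounding is the required mesh point. ∎

## 6 DISCUSSION & FUTURE WORK

For general models with $W\ge1$, one fixed list of points, shared by all variables, has the best worst-case exponent available to any polynomial-time mesh construction, unless NP = RP. Preprocessing may still help greatly on particular instances.

The bounds concern mesh size, and do not limit algorithms that avoid a mesh. Theorem 2 requires repulsive edges: on an attractive model with polynomially bounded $W$ and $1/\epsilon$, the scheme of Weller and Jebara itself finds a sufficient mesh with one point per variable.

Several cases remain open. Our examples use large fields and some vertices of high degree, so bounding either may permit smaller meshes. We have not shown that Theorem 1 holds with an absolute constant when $m=n^{2-o(1)}$, or that Theorem 2 extends to vanishing $W$.

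## APPENDIX: SUPPLEMENTARY MATERIAL

### 3.1 Frames and links

**Proof of Lemma 4.** Below, $C$ denotes an absolute constant that may change from line to line. Put $\alpha=e^t-1$ and $A=1+\alpha(a+b)$. For small $|t|$, solving $\mu_{00}\mu_{11}=e^t\mu_{01}\mu_{10}$ gives
$$\xi_t(a,b)=\frac{2e^tab}{A+\sqrt{A^2-4\alpha e^tab}}.$$
For a small absolute $t_0>0$, this expression is bounded and holomorphic on a neighborhood of the complex polydisc $|a|,|b|\le2$, $|t|\le t_0$. By §2.1,
$$\xi_t=ab+t\,a(1-a)b(1-b)+O(t^2).$$

Write $g_{\pm w}=g^{\rm even}\pm g^{\rm odd}$. By (1), uniformly on $|a|,|b|\le2$,
$$g^{\rm even}=\frac{w^2}2\phi+O(w^4),\qquad g^{\rm odd}=O(w),\qquad\text{where }\phi=-a(1-a)b(1-b).$$
The term of frame edge $(i,j)$ is $g^{\rm even}+\Sigma_{ij}g^{\rm odd}$. Let $a_0$ be the left target.

*The even part.* At the target $(a_0,\frac12)$, the remainder of $\phi$ is exactly
$$\tfrac14(a-a_0)^2+a(1-a)(b-\tfrac12)^2.$$
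If $|a-a_0|\le\frac18$, then $a(1-a)\ge\frac7{64}$. Otherwise $(b-\frac12)^2\le16(a-a_0)^2$. In both cases the remainder is at least $\frac1{68}\big[(a-a_0)^2+(b-\frac12)^2\big]$.

By Cauchy's estimates, the $O(w^4)$ term has second derivatives of order $w^4$ on $[0,1]^2$. Each variable meets $D$ edges of the frame. So the even parts have total remainder at least
$$\big(w^2/136-Cw^4\big)D\|\delta\|_2^2.$$

*The odd part.* By Cauchy's estimates, $g^{\rm odd}=\sum_{u,v\ge0}c_{uv}a^ub^v$ with $|c_{uv}|\le Cw2^{-u-v}$. Since $\Sigma$ has zero row and column sums,
$$\sum_{i,j}\Sigma_{ij}\,g^{\rm odd}(z_i,z_j)=\sum_{u,v}c_{uv}\sum_{i,j}\Sigma_{ij}(z_i^u-a_0^u)(z_j^v-2^{-v}).$$
The map $x\mapsto x^u$ is $u$-Lipschitz on $[0,1]$. Hence the absolute value of this sum is at most
$$\sqrt{2D}\,\|\delta\|_2^2\sum_{u,v}uv\,|c_{uv}|\le Cw\sqrt D\,\|\delta\|_2^2.$$
In particular the sum vanishes to first order at the target, so it equals its own remainder.

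Combining the two parts,
$$\sum_{(i,j)}R_{ij}\ge w^2D\Big(\frac1{136}-Cw^2-\frac C{w\sqrt D}\Big)\|\delta\|_2^2.$$
The bracket is at least $1/200$ when $w_0$ is small enough and $C_0$ is large enough. ∎

**Proof of Lemma 5.** Let $\pi$ be the table in which $X_j$ has mean $z_j$, and $X_i$ given $X_j$ has the same law as under $\mu^y$. Put $\kappa=\mathrm{KL}(\mu^z\|\pi)$. By (5) and the chain rule,
$$R_{ij}=\kappa-\mathrm{KL}(z_i\|y_i)\ge\kappa-6\delta_i^2.$$
Hence $E_{ij}\ge\kappa+\delta_i^2\ge0$.

We have $\mu^y_{10}-\mu^y_{01}=y_i-y_j$ and $4\mu^y_{10}\mu^y_{01}=4e^{-W}\mu^y_{00}\mu^y_{11}\le e^{-W}$. Therefore
$$\mu^y_{10}+\mu^y_{01}\le|y_i-y_j|+e^{-W/2}\le10s.$$
Let $p_0=\mu^y_{10}/(1-y_j)$ and $p_1=\mu^y_{01}/y_j$ be the conditional probabilities of disagreement, and put $\lambda=1-p_0-p_1$. Then
$$\pi_{10}+\pi_{01}\le p_0+p_1\le40s.$$
Also
$$\lambda=\frac{\xi_W(y_i,y_j)-y_iy_j}{y_j(1-y_j)}\ge\lambda_0:=4\min_{a,b\in[1/2,3/4]}\big(\xi_1(a,b)-ab\big)>0,$$
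because $\xi_t$ is strictly increasing in $t$ at interior points.

Since $\pi_{10}-\pi_{01}=(1-z_j)p_0-z_jp_1=y_i-y_j-(1-\lambda)\delta_j$, we obtain
$$\delta_i-\lambda\delta_j=(\mu^z_{10}-\pi_{10})-(\mu^z_{01}-\pi_{01}).$$
Apply the inequality $|x-x'|\le(\sqrt x-\sqrt{x'})^2+2\sqrt{x'}\,|\sqrt x-\sqrt{x'}|$ to both brackets. The Hellinger bound $\sum(\sqrt{\mu^z}-\sqrt\pi)^2\le\kappa$ and Cauchy–Schwarz then give
$$|\delta_i-\lambda\delta_j|\le\kappa+2\sqrt{40s\kappa}.$$
Finally, since $s\le1$,
$$\lambda_0|\delta_i-\delta_j|\le|\delta_i-\lambda\delta_j|+40s|\delta_i|\le E_{ij}+53\sqrt{sE_{ij}}.$$
Take $C_1=\lceil53/\lambda_0\rceil$. ∎
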